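# Optimal expected error for learning from positive data

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton showed that a concept drawn from an inverse-square prior can be learned from $m$ positive examples with expected error at most $(2.33+2\ln m)/m$. His learner is given the instance distribution, and no hypothesis may cover more than half of it. In this paper the prior is arbitrary, the restriction on coverage is removed, and the instance distribution is replaced by $s\ge 0$ unlabelled instances. For every prior $\pi_1\ge\pi_2\ge\cdots$ and all $m$ and $s$, the least expected error which can be guaranteed is shown to equal, within absolute constant factors,

$$\sum_{i\ge2}\min\Big\{\pi_i,\ \frac{\pi_i\ln(1/\pi_i)}{\mu},\ \frac1m\Big\},\qquad \mu=(s+1)\ln\Big(1+\frac{m}{s+1}\Big).$$

For the inverse-square prior this has order $1/m+1/\sqrt{m(s+1)}$. Thus $m$ unlabelled instances give a better rate than the original theorem obtains from the whole distribution. When the distribution is known the original bound is reduced to $1.19/(m+1)$, by an entropy bound whose constant is best possible.

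## 1 Introduction

Positive examples cannot refute an over-general hypothesis. This difficulty underlies Gold's [5] negative results on language identification. Muggleton [12] avoided it by drawing the target from a prior and asking only for low expected error. His learner weighs the size of a hypothesis against its *generality*, the probability that it covers a random instance. For the prior $a/i^2$, and generalities known to the learner and at most $\frac12$, his Theorem 1 bounds the expected error by

$$\frac{2.33+2\ln m}{m}.\tag{1}$$

The logarithm is not the main limitation of (1). When generalities are known, a rate of $O(1/m)$ for a modified learner can be derived from work on minimum complexity density estimation [2, 15]. A more serious limitation is that generalities are seldom known. The Progol implementation in [12] estimates them from $s$ random instances, a step which (1) does not cover. Results on learning from positive and unlabelled examples [10, 11] give error of order $1/m+1/s$, up to logarithms, for a fixed class of finite VC dimension. Such bounds stop improving once $m$ exceeds $s$.

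In this paper the optimal order of the expected error is determined as a joint function of the prior, $m$ and $s$. It turns out that positive examples can compensate for ignorance of the instance distribution. For the inverse-square prior with $s<m$ the optimal rate is $1/\sqrt{m(s+1)}$. By contrast, no learner which returns a member of the hypothesis space can guarantee an order better than $1/(s+1)$.

Section 2 sets out the framework and Section 3 defines the learner. The bounds are stated in Section 4. Section 5 compares them with earlier work and lists some open questions. The theorems are proved in Appendix A.

## 2 Bayes' framework with sampled generality

Let $X$ be a countable instance space and $D$ a distribution over $X$. Let $\mathcal H=\{H_1,H_2,\ldots\}$ be a finite or countable family of subsets of $X$, with prior probabilities $\pi_1\ge\pi_2\ge\cdots>0$. Generality, size and entropy are

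$$g(H)=D(H),\qquad \mathrm{sz}_i=\ln\frac1{\pi_i},\qquad \mathrm{Ent}(\pi)=\sum_i\pi_i\,\mathrm{sz}_i .$$

Every $g(H_i)$ is assumed to be positive. The *inverse-square prior* is $\pi_i=a/i^2$, where $a=1/\zeta(2)\approx0.608$. For this prior $\sum_i\pi_i\ln i=-\zeta'(2)/\zeta(2)<0.570$ and $\mathrm{Ent}(\pi)<1.638$.

As in [12], $D$ is fixed first and the target $T$ is then drawn from $\pi$. The learner knows $\mathcal H$ and $\pi$. It receives a sequence $E$ of $m\ge1$ independent examples from $D$ conditioned on $T$. It also receives an independent sequence $U$ of $s$ unlabelled instances drawn independently from $D$. The value $s=\infty$ means that the learner is given $D$ itself, which is the setting of [12].

The learner returns a set $H\subseteq X$, whose error is $D(H\triangle T)$. The expected error for target $H_i$ is written $EE_i$, and $EE=\sum_i\pi_iEE_i$. The requirement in [12] that $\mathcal H$ contain all finite sets serves only to make a default output a member of $\mathcal H$, and is omitted.

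Throughout, $n=s+1$ and $N=\min\{m,n\}$. The *effective sample size* is

$$\mu=n\ln\Big(1+\frac mn\Big),\qquad\text{with }\mu=m\text{ when }s=\infty .$$

It increases in both $m$ and $n$, and $N\ln2\le\mu\le m$.

## 3 Trading size against estimated generality

The learner $L_K$ depends on a finite set $K$ of *protected* indices. Put $c_j=0$ for $j\in K$ and $c_j=\mathrm{sz}_j$ otherwise. Let $V$ be the set of $j$ for which $H_j$ contains every example in $E$. For a distribution $P$ over $X$, let $J(P)$ be the least $j\in V$ which minimises

$$\mu P(H_j)+2c_j.\tag{2}$$

The minimum is attained, since $V$ contains the index of the target and only finitely many $c_j$ lie below any bound. Define

$$G(P)=H_{J(P)}\cap\bigcap_{j\in K\cap V}H_j .$$

If $s=\infty$ then $L_K$ returns $G(D)$. Otherwise it returns

$$\{x\in X: x\in G(P_x)\},$$

where $P_x$ is the empirical distribution of the $n$ instances consisting of $U$ and $x$.

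There are two differences from simply inserting estimated generalities into a size–generality tradeoff. First, the instance being classified is counted in the estimate. This counts against any hypothesis which covers it, even when $U$ is empty. Second, every consistent protected hypothesis has a veto. A protected target therefore suffers no errors of commission, and each protected hypothesis adds only $O(1/m)$ to the expected error on other targets.

## 4 Analysis of expected error

### 4.1 Arbitrary priors

Define

$$\psi(p)=\min\Big\{p,\ \frac{p\ln(1/p)}{\mu},\ \frac1m\Big\},\qquad \Psi=\sum_{i\ge2}\psi(\pi_i).$$

The three entries in $\psi$ correspond to three ways of treating a hypothesis. It can be ignored, made to compete in (2), or protected.

**Theorem 1 Upper bound on expected error.** *Let $X$, $\mathcal H$, $D$ and $\pi$ be as in Section 2, and let $m\ge1$ and $0\le s\le\infty$.*

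*(a) Let $K$ consist of $1$ and all $i$ with $\pi_i\min\{1,\mathrm{sz}_i/\mu\}>1/m$. Then $L_K$ has $EE\le4.13\,\Psi$.*

*(b) The learner $L_\emptyset$ has $EE_i\le2\,\mathrm{sz}_i/\mu$ for every $i$.*

**Proof.** See Appendix A.1. □

Part (b) bears on the question, raised in [12], of a discrepancy between the priors of teacher and learner. If the teacher uses $\pi'$, then $L_\emptyset$ has expected error at most $2(\mathrm{Ent}(\pi')+\mathrm{KL}(\pi'\|\pi))/\mu$.

The next theorem shows that part (a) has the right order for each individual prior and each pair of sample sizes.

**Theorem 2 Lower bound on expected error.** *For every prior $\pi$ there are a countable $X$ and a hypothesis space $\mathcal H$ with the following property. For all $m\ge1$ and $0\le s\le\infty$, and every learner, possibly randomised, there is a distribution $D$ such that $\frac14\le g(H_i)\le\frac12$ for all $i$ and*

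$$EE\ge\Psi/5000 .$$

**Proof.** See Appendix A.2. □

The distribution $D$ in Theorem 2 does not depend on the target, as the framework requires. A single distribution must therefore be hard for hypotheses of all sizes at once. This is the main difficulty in the proof.

For example, under the uniform prior on $k\ge2$ hypotheses the optimal order is $\min\{1,\ (\ln k)/\mu,\ k/m\}$. The theorems apply equally to priors of infinite entropy.

### 4.2 The inverse-square prior

**Corollary 3 Expected error for the inverse-square prior.** *For the inverse-square prior, the learner $L_K$ with $K=\{1,\ldots,\lceil\sqrt{m/N}\rceil\}$ has*

$$EE\le\frac{6.5}{\sqrt{m\min\{m,s+1\}}}.$$

*No learner can guarantee a bound which is smaller by more than an absolute constant factor.*

**Proof.** See Appendix A.3. □

With no information about $D$ the optimal rate is therefore $1/\sqrt m$. The order of (1) is reached with about $m/\ln^2m$ unlabelled instances. The rate $1/m$ is attainable exactly when $s=\Omega(m)$.

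These rates require outputs outside $\mathcal H$. To see this, let $H_1=\{z,y_1\}$ and $H_2=\{z,y_2\}$, and let no other hypothesis contain $z$. Put mass $\frac14$ on $z$, mass $\frac1{4n}$ on a randomly chosen one of $y_1,y_2$, and the remainder elsewhere in a fixed way. Consider the two cases in which $T$ is whichever of $H_1,H_2$ omits the chosen instance. In both, $E$ contains only $z$. With probability at least $\frac34$ the sample $U$ misses the chosen instance, and the two cases are then indistinguishable. Every member of $\mathcal H$ has error at least $\frac1{4n}$ in one of them. Hence a learner confined to $\mathcal H$ has $EE\ge3\pi_2/(32n)$ for some $D$, however large $m$ is.

### 4.3 Known instance distribution

When $s=\infty$ a sharp constant can be obtained. The *Bayes' vote* returns the set of instances whose posterior probability of lying in $T$ exceeds $\frac12$. Its expected error after $m\ge0$ examples is written $EE(m)$.

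**Theorem 4 Expected error of the Bayes' vote.** *Let $s=\infty$, and suppose that $g(H_i)\le\gamma$ for all $i$. Then*

$$\sum_{m\ge0}EE(m)\le\frac{\gamma\,\mathrm{Ent}(\pi)}{\ln2}\qquad\text{and}\qquad EE(m)\le\frac{\gamma\,\mathrm{Ent}(\pi)}{(m+1)\ln2}.$$

*For each $0<\gamma<1$ the constant $1/\ln2$ in the second bound cannot be reduced, whatever learner is used. For the inverse-square prior and $\gamma=\frac12$, the bound gives $EE(m)\le1.19/(m+1)$.*

**Proof.** See Appendix A.4. □

Finally, the logarithm in (1) can be removed without changing the learner.

**Theorem 5 Expected error of the maximum posterior learner.** *Let $s=\infty$, let $\pi$ be the inverse-square prior, and suppose that $g(H_i)\le\frac12$ for all $i$. Let the learner return a consistent $H_j$ which maximises $\pi_jg(H_j)^{-m}$ subject to $j\le am$, and any set if there is none. Then $EE\le4.7/m$.*

**Proof.** See Appendix A.5. □

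## 5 Conclusion

Learning from positive examples under an unknown distribution goes back to Natarajan [14]. The intersection of consistent hypotheses, applied here to the protected ones, is the standard learner in that setting. Ben-David, Mansouri, Mehrotra and Zampetakis [3] recently characterised the classes for which the output can be kept inside the class. Unlabelled instances were added by Denis [4]. Liu, Lee, Yu and Li [10] analysed the consistent hypothesis which covers fewest unlabelled instances, and (2) is a penalised form of their rule. Mansouri and Ben-David [11] proved lower bounds on both sample sizes, and Lee, Mehrotra and Zampetakis [9] allowed imperfect unlabelled data. The sample bounds in these papers concern the worst target in a class. Within the Bayes' framework, Muggleton [13] later studied the role of low generality in learning from one example.

Several further ingredients are borrowed. The doubled size penalty and its analysis by exponential moments follow Barron and Cover [2]; see also Zhang [15]. Treating the test instance symmetrically with the sample is the leave-one-out method of Haussler, Littlestone and Warmuth [7]. Related tradeoffs between the two kinds of mistake appear in on-line learning [8]. Theorem 4 adapts to positive data the information-gain argument which Haussler, Kearns and Schapire [6] gave for labelled data. The lower bound adds errors over disjoint regions in the manner of Assouad [1].

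The principal contribution is the matching pair of Theorems 1 and 2, together with the rate in Corollary 3. Their constants are far apart, and the exact constant is not determined here even for the inverse-square prior. Optimality is over all hypothesis spaces carrying a given prior, so particular spaces may be easier. Running time has not been considered, and it remains open whether the same rates can be attained by an efficient search over logic programs.

## A Proofs

### A.1 Proof of Theorem 1

Fix $T=H_i$ and any finite $K$. If $s=\infty$ let $P=D$. Otherwise let $P=P_x$, where $x$ is a fresh instance from $D$. In both cases $P$ is independent of $E$, and

$$EE_i=\mathbb E\,P\big(G(P)\triangle T\big).\tag{3}$$

For $s=\infty$ this is the definition. For finite $s$, $EE_i$ is the probability that $x\in G(P)\triangle T$. The set $G(P)$ is a symmetric function of $n$ independent and identically distributed instances, so $x$ may be replaced by any one of them. Averaging over the $n$ choices gives (3).

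Put $\delta_j=D(T\setminus H_j)$ and $r_j=P(T\setminus H_j)$. Then

$$\Pr(j\in V)=(1-\delta_j/g(T))^m\le e^{-m\delta_j}.$$

For finite $s$, the count $nr_j$ is binomial with parameters $n$ and $\delta_j$, and $e^{\mu/n}=1+m/n$. Therefore

$$\mathbb E\,e^{\mu r_j}=(1+\delta_jm/n)^n\le e^{m\delta_j}.$$

For $s=\infty$ we have $e^{\mu r_j}=e^{m\delta_j}$. In both cases $\mathbb E\,r_j=\delta_j$, so independence gives

$$\mathbb E\big[\mathbf 1\{j\in V\}e^{\mu r_j}\big]\le1,\qquad \mathbb E\big[\mathbf 1\{j\in V\}r_j\big]\le\delta_je^{-m\delta_j}\le\frac1{em}.$$

Define

$$\tau=\sum_{j\notin K}\pi_j,\qquad W=\sum_{j\in V\setminus K}\pi_je^{\mu r_j},\qquad R=\sum_{j\in V\cap K}r_j .$$

Since $r_i=0$, it follows that

$$\mathbb EW\le\tau,\qquad \mathbb ER\le\frac{|K|-\mathbf 1\{i\in K\}}{em}.\tag{4}$$

Write $J=J(P)$ and $G=G(P)$. Since $i\in V$, the value of (2) at $J$ is at most its value at $i$. Also $P(H_J)-P(T)=P(H_J\setminus T)-r_J$. Hence

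$$P(G\setminus T)\le P(H_J\setminus T)\le r_J+\frac{2(c_i-c_J)}\mu .$$

Suppose that $J\notin K$. Then $P(T\setminus G)\le r_J+R$ and $\mu r_J-c_J\le\ln W$, so

$$P(G\triangle T)\le\frac{2c_i}\mu+\frac{2\ln W}\mu+R.\tag{5}$$

If $K=\emptyset$ this case always holds and $R=0$. Jensen's inequality and (4) give $\mathbb E\ln W\le0$, which proves part (b).

Suppose instead that $J\in K$. Then $r_J\le R$ and $P(T\setminus G)\le R$, so $P(G\triangle T)\le2c_i/\mu+2R$. Using $\ln W\le W/e$ in (5), we obtain in both cases

$$P(G\triangle T)\le\min\Big\{1,\frac{2c_i}\mu\Big\}+\frac{2W}{e\mu}+2R .$$

The minimum is permitted because the left side is at most $1$. Now take expectations, average over $i$, and use (3), (4) and $\mu\le m$. For non-empty $K$ this gives

$$EE\le\sum_{i\notin K}\pi_i\min\Big\{1,\frac{2\,\mathrm{sz}_i}\mu\Big\}+\frac{4\tau}{e\mu}+\frac{2(|K|-1)}{em}.\tag{6}$$

Let $K$ be as in part (a). It is finite, since its members other than $1$ have $\pi_i>1/m$. For $i\ge2$ both $\mathrm{sz}_i$ and $\mu$ are at least $\ln2$, so $1/\mu\le\min\{1,\mathrm{sz}_i/\mu\}/\ln2$. Each $i\notin K$ therefore contributes at most

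$$\Big(2+\frac4{e\ln2}\Big)\pi_i\min\Big\{1,\frac{\mathrm{sz}_i}\mu\Big\}\le4.13\,\psi(\pi_i)$$

to (6). Each $i\in K\setminus\{1\}$ contributes $2/(em)\le1/m=\psi(\pi_i)$. This proves part (a). □

### A.2 Proof of Theorem 2

The distribution $D$ will be chosen at random, independently of $T$. It suffices to bound the average of $EE$ over this choice. The following lemma is used to show that the evidence for and against an instance is often balanced.

**Lemma 6.** *Let $(Y_j^0,Y_j^1)$ be finitely many independent pairs of random variables with values in $[0,w]$, where $w>0$. Suppose that $\mathbb EY_j^0=\mathbb EY_j^1$ for each $j$. Put $A=\sum_jY_j^0$ and $B=\sum_jY_j^1$. Then $\mathbb E\min\{A,B+w\}\ge\frac12\mathbb EA$.*

**Proof.** The differences $Y_j^0-Y_j^1$ are independent with mean zero, and $(Y_j^0-Y_j^1)^2\le w(Y_j^0+Y_j^1)$. Thus $\mathbb E(A-B)^2\le2w\,\mathbb EA$. For every real $t$ we have $\max\{t-w,0\}\le t^2/(4w)$. Hence $\min\{A,B+w\}\ge A-(A-B)^2/(4w)$, and taking expectations completes the proof. □

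**The hypothesis space.** Let $X$ consist of an instance $\bot$ and all pairs $(t,F)$, where $t$ belongs to a countably infinite set of tags and $F$ is a finite set of indices. Put

$$H_i=\{(t,F):i\notin F\}.$$

The instance $\bot$ is in no hypothesis, and $z=(0,\emptyset)$ is in every hypothesis.

**Reduction to even indices.** The function $p\ln(1/p)$ increases on $(0,1/e]$, and lies between $\frac12\ln2$ and $1/e$ on $[1/e,\frac12]$. Consequently $\psi(\pi_{2k+1})\le1.07\,\psi(\pi_{2k})$ for $k\ge1$. There is therefore a finite set $S$ of even indices with

$$\sum_{j\in S}\psi(\pi_j)\ge\Psi/2.1.\tag{7}$$

Since the prior is non-increasing, the odd indices have total probability at least $\frac12$.

**Regions.** Each $j\in S$ will be given a *level* $d_j\in\{1,2,4,\ldots\}$ with $d_j\le N$. Let $S_d=\{j\in S:d_j=d\}$. For each level $d$ in use there will be a region $X_d$. Its instances $(t,F)$ have $F\subseteq S_d$ and carry tags used nowhere else. Thus $X_d\subseteq H_i$ whenever $i\notin S_d$. The mass of $X_d$ will be at most

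$$\epsilon_d=\frac d{8N}.$$

These masses sum to at most $\frac14$. Put $D(z)=\frac14$ and give all remaining mass to $\bot$. Then every generality lies in $[\frac14,\frac12]$. The expected error is at least the sum of the expected errors within the regions, which are bounded separately.

**Case 1: $n\le m$.** Here $N=n$. Put $\rho=n/(m+n)\le\frac12$ and $\beta=\ln(1/\rho)=\mu/n\ge\ln2$.

Using independent fair coins, choose $\theta_j$ to be $\frac12$ or $\rho$ for each $j\in S$, and choose $\lambda_d$ to be $1$ or $\frac12$ for each level. Let $X_d=\{(d,F):F\subseteq S_d\}$ have mass $\lambda_d\epsilon_d$. Conditional on $X_d$, each $j\in S_d$ belongs to $F$ independently with probability $\theta_j$.

Fix a level $d$, write $\epsilon=\epsilon_d$, and condition on the coins of all other levels. Consider the following disjoint scenarios.

- *Scenario $j$*, for $j\in S_d$. The target is $H_j$, $\lambda_d=1$, and the coin for $\theta_j$ selects $\frac12$. This has probability $\pi_j/4$.
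- *Scenario $0$.* The target has odd index and $\lambda_d=\frac12$. This has probability at least $\frac14$.

The *skeleton* $\omega$ is obtained from $(E,U)$ by replacing every instance in $X_d$ by a star. Let $M$ and $h$ be the numbers of stars in $E$ and $U$ respectively.

In every scenario, $T$ contains $z$ and all other regions, and $D(T\cap X_d)=\epsilon/2$. The skeleton of $E$ therefore has the same law in all scenarios, whatever the values of the remaining coins. The full skeleton has one common law $\nu$ in all scenarios $j\in S_d$. In scenario $0$ an entry of $U$ is a star with half the probability, is $\bot$ with greater probability, and takes each other value with unchanged probability. Hence $\omega$ has probability at least $2^{-h}\nu(\omega)$ in scenario $0$.

Draw a test instance from $D$ conditioned on $X_d$. Together with the starred instances it defines a binary matrix with $M+h+1$ columns, the last being the test instance. There is one row for each $j\in S_d$, recording membership of $H_j$. The skeleton and the matrix determine the data and the test instance.

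Let $Q_\theta$ be the law of a row whose entries are independently $0$ with probability $\theta$, and let $Q=\frac12(Q_{1/2}+Q_\rho)$. Within a scenario the skeleton is independent of the remaining coins. So, given $\omega$, the rows in scenario $0$ are independent with law $Q$. The same holds in scenario $j$, except that row $j$ equals $1$ on the $M$ positive columns and is uniform on the other $h+1$ columns. The likelihood ratio of the matrix in scenario $j$ relative to scenario $0$ is thus

$$\Lambda_j=\frac{2^{-(h+1)}\,\mathbf 1\{\text{row }j\text{ is }1\text{ on the positive columns}\}}{Q(\text{row }j)} .$$

For $b\in\{0,1\}$ let $\Lambda_j^b$ be $\Lambda_j$ times the indicator that row $j$ ends in $b$. Write $\mathbb E_Q$ for expectation over independent rows with law $Q$. Under this law the pairs $(\Lambda_j^0,\Lambda_j^1)$ are independent, and $\mathbb E_Q\Lambda_j^b=\frac12$.

Let $\phi\in[0,1]$ be the probability, given the skeleton and matrix, that the learner's output contains the test instance. Put $w=2^{-(h+1)}$. Adding the contributions of the scenarios, the expected error within $X_d$ is at least

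$$\frac\epsilon4\sum_\omega\nu(\omega)\,\mathbb E_Q\Big[\phi\sum_{j\in S_d}\pi_j\Lambda_j^0+(1-\phi)\Big(\sum_{j\in S_d}\pi_j\Lambda_j^1+w\Big)\Big].\tag{8}$$

The term $w$ comes from scenario $0$, in which $X_d$ has mass $\epsilon/2$ and lies inside the target.

Call $\omega$ *good* if $h\le d-1$ and $M\le md/n$. Under $\nu$,

$$\mathbb Eh=s\epsilon\le\frac d8,\qquad \mathbb EM=\frac{m\epsilon}{2g(T)}\le\frac{md}{4n}.$$

By Markov's inequality $\omega$ is good with probability at least $\frac58$. Note that $1-\rho\ge e^{-n/m}$ and $1-\rho\ge\rho$. For good $\omega$, any row which equals $1$ on the positive columns therefore has

$$Q(\text{row})\ge\tfrac12(1-\rho)^M\rho^{h+1}\ge\tfrac12e^{-(1+\beta)d}.$$

Set $p_j=\frac12\min\{\pi_j,e^{-(1+\beta)d}\}$ and $Y_j^b=p_j\Lambda_j^b$. For good $\omega$ we have $0\le Y_j^b\le w$. Since $p_j\le\pi_j$, the bracket in (8) is at least $\min\{A,B+w\}$ in the notation of Lemma 6. Its expectation is therefore at least $\frac14\sum_jp_j$. So (8) is at least $\frac\epsilon4\cdot\frac58\cdot\frac14\sum_{j\in S_d}p_j$. Summing over levels, the average of $EE$ is at least

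$$\frac5{2048}\sum_{j\in S}\frac{d_j}n\min\big\{\pi_j,\ e^{-(1+\beta)d_j}\big\}.\tag{9}$$

It remains to specify the levels. If $\mathrm{sz}_j<1+\beta$, take $d_j=1$. The summand in (9) is then

$$\frac\rho{en}=\frac1{e(m+n)}\ge\frac1{2em}\ge\frac{\psi(\pi_j)}{2e}.$$

Otherwise take $d_j$ to be the largest power of two not exceeding $\min\{n,\mathrm{sz}_j/(1+\beta)\}$. The minimum in (9) is then $\pi_j$. Since $1+\beta\le2.45\beta$ and $n\beta=\mu$, the summand is at least

$$\frac{\pi_j}2\min\Big\{1,\frac{\mathrm{sz}_j}{2.45\mu}\Big\}\ge\frac{\psi(\pi_j)}{2e}.$$

By (7), the quantity (9) is at least $5\Psi/(2048\cdot2e\cdot2.1)\ge\Psi/5000$.

**Case 2: $n>m$, including $s=\infty$.** Here $N=m$ and $\mu\ge m\ln2$. The learner may be assumed to be given $D$, since it can then simulate $U$. Let $d_j$ be the largest power of two not exceeding $\min\{m,4\,\mathrm{sz}_j\}$. This minimum is at least $1$, because $\mathrm{sz}_j\ge\ln2$.

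For each level $d$, choose independent fair bits $\sigma_{j,l}$ for $j\in S_d$ and $1\le l\le d$. The region $X_d$ consists of the $d$ pairs of instances

$$x_{l,b}=\big((d,l,b),\ \{j\in S_d:\sigma_{j,l}\ne b\}\big),\qquad b\in\{0,1\},$$

each instance having mass $1/(16m)$. For $j\in S_d$, the hypothesis $H_j$ contains exactly one member of each pair.

Fix $d$ and condition on the bits of the other levels. All $H_j$ with $j\in S_d$ have the same generality $g\ge\frac14$. Hypotheses with odd index have generality $g+\epsilon_d/2$. Let $\omega$ now be the sequence of tags in $E$, and let $D(\omega)$ be the product of the corresponding masses. The learner's input is determined by $\omega$ and the bits $\sigma$ of level $d$.

Consider only those $\omega$ which do not contain both members of any pair in $X_d$. If $\omega$ meets $k$ of these pairs, put

$$\nu(\omega)=2^{-k}D(\omega)g^{-m},\qquad \Lambda_j=2^k\,\mathbf 1\{H_j\text{ contains the instances named by }\omega\}.$$

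Given $\sigma$ and $T=H_j$ with $j\in S_d$, the probability of $\omega$ is $\nu(\omega)\Lambda_j$. Averaging over $\sigma$ shows that $\nu$ is the law of $\omega$ for any such target. Given $\sigma$ and a target of odd index, the probability of $\omega$ is

$$D(\omega)(g+\epsilon_d/2)^{-m}\ge\nu(\omega)2^ke^{-m\epsilon_d/(2g)}\ge\nu(\omega)2^ke^{-d/4}.$$

Fix $l$ and $b$. Under $\nu$, the probability that $\omega$ misses pair $l$ is at least $1-m/(16mg)\ge\frac34$. For such $\omega$ put

$$\Lambda_j^0=\Lambda_j\mathbf 1\{x_{l,b}\notin H_j\},\qquad \Lambda_j^1=\Lambda_j\mathbf 1\{x_{l,b}\in H_j\},\qquad w=\tfrac12\,2^ke^{-d/4}.$$

Over the choice of $\sigma$, the pairs $(\Lambda_j^0,\Lambda_j^1)$ are independent and each entry has mean $\frac12$. As in (8), this $\omega$ contributes at least

$$\nu(\omega)\,\mathbb E_\sigma\min\Big\{\sum_{j\in S_d}\pi_j\Lambda_j^0,\ \sum_{j\in S_d}\pi_j\Lambda_j^1+w\Big\}$$

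to the probability that $x_{l,b}$ is misclassified.

Since $\pi_j\le e^{-d/4}$, Lemma 6 applies to the pairs $(\frac12\pi_j\Lambda_j^0,\frac12\pi_j\Lambda_j^1)$. It shows that the last expectation is at least $\frac18\sum_{j\in S_d}\pi_j$. Every instance of $X_d$ is therefore misclassified with probability at least $\frac3{32}\sum_{j\in S_d}\pi_j$. Multiply by $\epsilon_d$ and sum over levels. Using $\mu\ge m/4$ and (7), the average of $EE$ is at least

$$\frac3{256}\sum_{j\in S}\frac{\pi_jd_j}m\ \ge\ \frac3{512}\sum_{j\in S}\pi_j\min\Big\{1,\frac{4\,\mathrm{sz}_j}m\Big\}\ \ge\ \frac3{512}\sum_{j\in S}\psi(\pi_j)\ \ge\ \frac\Psi{5000}.$$

In either case some realisation of $D$ has $EE$ at least as large as the average. □

### A.3 Proof of Corollary 3

Put $r=m/N\ge1$ and $k=\lceil\sqrt r\rceil$. Let $f(x)=ax^{-2}\ln(x^2/a)$. This function is unimodal on $[1,\infty)$, decreases on $[2,\infty)$, and has $f(1)>f(2)$. Hence $f(x)\ge f(i)$ on $[i-1,i]$ for every integer $i\ge2$. It follows that

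$$\sum_{i>k}\pi_i\,\mathrm{sz}_i\le\int_k^\infty f(x)\,dx=\frac{a(\ln(1/a)+2+2\ln k)}k.$$

Also $\tau\le a/k$. Substituting in (6),

$$EE\le\frac{a(6.47+4\ln k)}{k\mu}+\frac{2(k-1)}{em}.$$

The function $(6.47+4\ln x)/x$ decreases for $x\ge1$, so $k$ may be replaced by $\sqrt r$ in the first term. For $r\ge1$ we have $6.47+2\ln r\le9.34\ln(1+r)$, as is seen by comparing values at $1$ and derivatives. Finally $\mu\ge N\ln(1+r)$ and $k-1\le\sqrt r$. Therefore

$$EE\le\frac{9.34a+2/e}{\sqrt{mN}}\le\frac{6.5}{\sqrt{mN}}.$$

For the lower bound, note that $\mu\le N\ln(4r/a)$ both when $n\le m$ and when $n>m$. If $2\le i\le2\sqrt r$ then $a/(4r)\le\pi_i<1/e$. Hence

$$\pi_i\ge\frac a{4m},\qquad \frac{\pi_i\,\mathrm{sz}_i}\mu\ge\frac a{4r}\cdot\frac{\ln(4r/a)}\mu\ge\frac a{4m}.$$

There are $\lfloor2\sqrt r\rfloor-1\ge\frac23\sqrt r$ such indices. Thus $\Psi\ge a/(6\sqrt{mN})$, and Theorem 2 applies. □

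### A.4 Proof of Theorem 4

Condition on the first $m$ examples, and let $p(x)$ be the posterior probability that $x\in T$. The conditional expected error of the Bayes' vote is $\sum_xD(x)\min\{p(x),1-p(x)\}$, and no learner has less. In particular $EE(m)$ is non-increasing, since a learner may ignore an example.

The next example equals $x$ with conditional probability at least $D(x)p(x)/\gamma$. If it does, the new posterior is supported on a set of hypotheses whose old posterior probability was $p(x)$. Its Kullback–Leibler divergence from the old posterior is therefore at least $\ln(1/p(x))$.

The function $p\log_2(1/p)$ is concave and agrees with $\min\{p,1-p\}$ at $0$, $\frac12$ and $1$. It is therefore at least $\min\{p,1-p\}$ throughout $[0,1]$. The expected divergence is the conditional mutual information between $T$ and the next example, so

$$I(T;x_{m+1}\mid x_1,\ldots,x_m)\ \ge\ \frac1\gamma\,\mathbb E\sum_xD(x)p(x)\ln\frac1{p(x)}\ \ge\ \frac{\ln2}\gamma\,EE(m).$$

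By the chain rule the left sides sum to at most $\mathrm{Ent}(\pi)$. This gives the first bound, and monotonicity gives the second. For the inverse-square prior, $1.638/(2\ln2)<1.19$.

For sharpness, fix $0<\eta<1$ and a positive integer $d$. Let $X=\{z,\bot\}\cup(\mathbb F_2^d\times\mathbb F_2)$, and take the uniform prior on the hypotheses

$$H_\alpha=\{z\}\cup\{(v,\alpha\cdot v):v\in\mathbb F_2^d\},\qquad\alpha\in\mathbb F_2^d .$$

Put $\epsilon=(1-\eta)\gamma d/m$, with $m$ large enough that $\epsilon<\min\{\gamma,1-\gamma\}$. Give mass $\epsilon2^{-d}$ to each $(v,b)$, mass $\gamma-\epsilon$ to $z$, and mass $1-\gamma-\epsilon$ to $\bot$. Every hypothesis has generality $\gamma$, and the upper bound equals $\gamma d/(m+1)$.

The number $k$ of examples other than $z$ is binomial with mean $(1-\eta)d$. The observed vectors span at most $2^k$ elements of $\mathbb F_2^d$. For $v$ outside this span, $\alpha\cdot v$ is a fair bit under the posterior. Each of $(v,0)$ and $(v,1)$ is then misclassified with probability $\frac12$. Every learner therefore has

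$$EE\ge\epsilon\big(1-\mathbb E\min\{1,2^{k-d}\}\big).$$

Since $k$ has variance at most $d$, Chebyshev's inequality shows that the expectation tends to $0$ as $d\to\infty$, uniformly in $m$. The ratio of this lower bound to $\gamma d/(m+1)$ thus has lower limit at least $1-\eta$, and $\eta$ is arbitrary. □

### A.5 Proof of Theorem 5

The bound is trivial for $m\le4$, so let $m\ge5$. By convexity, $\sum_{j>k}j^{-2}\le1/(k+\frac12)$ for integers $k\ge1$. Targets with index above $am$ therefore contribute at most $a/(am-\frac12)\le1.2/m$ to $EE$.

Fix $T=H_i$ with $i\le am$, and let $H_J$ be the output. Indices with $g(T\cap H_j)=0$ are almost surely outside $V$ and may be ignored. For the others put

$$y_j=m\ln\frac{g(T)}{g(T\cap H_j)},\qquad y_j'=m\ln\frac{g(H_j)}{g(T\cap H_j)}.$$

Then $\Pr(j\in V)=e^{-y_j}$. The choice of $J$ gives

$$y_J'-y_J\le\mathrm{sz}_i-\mathrm{sz}_J.\tag{10}$$

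For $0<v\le u\le\frac12$ we have $\ln(u/v)\ge(u-v)/u\ge2(u-v)$. Together with (10) this yields

$$2m\,D(H_J\triangle T)\le y_J+y_J'\le2(y_J-\mathrm{sz}_J)+\mathrm{sz}_J+\mathrm{sz}_i.\tag{11}$$

By Jensen's inequality,

$$\mathbb E(y_J-\mathrm{sz}_J)\le\ln\mathbb E\sum_{j\in V}\pi_je^{y_j}\le0 .$$

Since $y_j'\ge0$, inequality (10) shows that $J=j$ is possible only if $y_j\ge\mathrm{sz}_j-\mathrm{sz}_i$. It also requires $j\in V$. Hence $\Pr(J=j)\le\pi_j/\pi_i=i^2/j^2$. For real $x\ge1$ it follows that

$$\Pr(J>x)\le\frac{i^2}{\lfloor x\rfloor+\frac12}\le\frac{4i^2}{3x},$$

and so

$$\mathbb E\ln J=\int_1^\infty\Pr(J>x)\,\frac{dx}x\le1+\ln\frac{4i^2}3 .$$

Taking expectations in (11), with $\mathrm{sz}_j=\ln(1/a)+2\ln j$, gives

$$2m\,EE_i\le2\ln\frac1a+2+2\ln\frac43+6\ln i .$$

The right side is positive, and its average under $\pi$ is less than $7$ because $\sum_i\pi_i\ln i<0.570$. Targets with $i\le am$ thus contribute at most $3.5/m$. Adding the two contributions gives $EE\le4.7/m$. □
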